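# Fixed point sets of strict pseudo-contractions in $L^q$, $1<q<2$, and a sharp limit on the speed of their iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<q<2$, and let $C$ be an order interval of real $L^q$, possibly unbounded or the whole space. We study the common fixed points of $\lambda$-strict pseudo-contractions of $C$, defined through the generalized duality mapping $j_q$. Suppose that they form a nonempty set which is not an order interval. We prove that no local Hölder error bound with exponent greater than $2(q-1)/q$ can hold. Moreover, the worst-case distance to this set after $n$ Mann or Halpern steps with nonexpansive relaxations is at least a constant times $n^{-2(q-1)/(2-q)}$ for large $n$. Both exponents are attained in $\ell^q$ and $L^q[0,1]$. For $\sigma$-finite Borel measures on Polish spaces, we show that strict pseudo-contractions and nonexpansive mappings of $C$ have the same nonempty fixed point sets exactly when $C$ contains no plane. We also determine which polyhedra are fixed point sets of strict pseudo-contractions of $\ell^q_n$.

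**MSC:** 47H09; 47H10; 47J25; 46E30

**Keywords:** strict pseudo-contraction; fixed point set; error bound; rate of convergence; order interval; $q$-uniformly smooth space

## 1 Introduction

In what follows, $1<q<2$, $q'=q/(q-1)$, $(\Omega,\mu)$ is a $\sigma$-finite measure space, and $X$ is the real space $L^q(\mu)$. This space is $q$-uniformly smooth. Its generalized duality mapping $j_q$ acts pointwise through $j(t)=|t|^{q-1}\operatorname{sgn}t$, and we write $j$ for both.

Let $C\subset X$ and $\lambda>0$. A mapping $A:C\to X$ is *$\lambda$-cocoercive* if
$$\langle Ax-Ay,j(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\qquad x,y\in C.\tag{1.1}$$
A mapping $T:C\to C$ is a *$\lambda$-strict pseudo-contraction* if $I-T$ is $\lambda$-cocoercive. We omit $\lambda$ when its value does not matter, and write $F(T)$ for the fixed point set.

A *box*, or order interval, is a nonempty set $C=\{x\in X:a\le x\le b\}$, where $a,b:\Omega\to[-\infty,\infty]$ are measurable. The space $X$ and its positive cone are boxes. The sunny nonexpansive retraction onto a box is the truncation $Q_Cx=(x\vee a)\wedge b$.

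For $\lambda$-strict pseudo-contractions $T_1,T_2,\dots$ of $C$, put
$$\mathfrak F=\bigcap_iF(T_i),\qquad \rho(x)=\sup_i\|x-T_ix\|.$$
The family has a *local error bound with exponent $\theta$* if every point of $\mathfrak F$ has a neighbourhood in $C$ on which $d(x,\mathfrak F)\le M\rho(x)^\theta$ for some $M$.

Strict pseudo-contractions originate in the Hilbert space work of Browder and Petryshyn [1]. The version with exponent $q$ was studied in [2, 3]. In 2013, Guan, Hu and Wang [4] proposed the scheme
$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)B_nx_n,\qquad B_n=\sum_iw_i^{(n)}T_i,\\ x_{n+1}=Q_C\big[\alpha_n\gamma\phi(x_n)+\gamma_n(\alpha I+(1-\alpha)B_n)x_n+((1-\gamma_n)I-\alpha_nF)y_n\big]\end{cases}\tag{1.2}$$
for solving a variational inequality over $\mathfrak F$. Here $\phi$ is a Meir-Keeler contraction and $F$ is Lipschitzian and strongly accretive. Their argument uses both $q$-uniform smoothness and weak sequential continuity of $j_q$, so its basic non-Hilbert setting is $\ell^q$ with $1<q<2$.

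It is known that $\mathfrak F$ is the fixed point set of a nonexpansive mapping [2, 4], and hence a nonexpansive retract [5]. Such retracts were studied by Ando [6] in the linear case, and by Beauzamy and Maurey [7] and Davis and Enflo [8] in the nonlinear case.

In Hilbert space, error bounds yield rates of convergence [9, 10], and the shape of $\mathfrak F$ alone does not limit these rates. Indeed, the metric projection onto any closed convex set is a strict pseudo-contraction and has an error bound with exponent $1$. This suggests three questions about the setting of (1.2).

**Question 1** Which sets are ranges of retractions that are themselves strict pseudo-contractions?

**Question 2** Does the shape of $\mathfrak F$ limit the error bound and the speed of iteration, however the $T_i$ are chosen?

**Question 3** Is the fixed point set of a nonexpansive mapping always that of a strict pseudo-contraction?

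We answer these questions when $C$ is a box. Put
$$\theta_q=\frac{2(q-1)}q,\qquad \kappa=\frac{2(q-1)}{2-q}.$$
Theorem 3.1 shows that, unless $\mathfrak F$ is a box, the error bound exponent is at most $\theta_q<1$ and the worst-case rate of averaging iterations is no better than $n^{-\kappa}$. Both limits are attained. In particular, the sets in Question 1 are exactly the boxes. Theorem 3.2 answers Question 3 for Borel measures on Polish spaces: the answer is yes precisely when $C$ contains no plane. Theorem 3.3 describes the polyhedra that occur when $C=\ell_n^q$.

## 2 Preliminaries

The letters $c$ and $M$ denote positive constants that may change from line to line. We write $\asymp$ for equality up to such factors. Note that
$$1+\kappa=\frac q{2-q},\qquad 1+\frac1\kappa=\frac{q'}2=\frac1{\theta_q}.$$
By Xu [11], there is $C_q>0$ such that $\|x+y\|^q\le\|x\|^q+q\langle y,j(x)\rangle+C_q\|y\|^q$ on $X$. Put
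$$t_\lambda=\min\{1,(q\lambda/(2C_q))^{1/(q-1)}\}.$$

Parts (i) and (ii) of the first lemma are standard [2, 4]. Part (iii) uses the usual composition argument, as in [12].

**Lemma 2.1** *Let $C$ be a box.*

(i) *If $A:C\to X$ is $\lambda$-cocoercive, then it is $\lambda^{-1/(q-1)}$-Lipschitzian. For $0<t\le t_\lambda$, the mapping $S=I-tA$ satisfies*
$$\|Sx-Sy\|^q\le\|x-y\|^q-\tfrac{qt}2\langle Ax-Ay,j(x-y)\rangle.\tag{2.1}$$

(ii) *If the $A_i$ are $\lambda$-cocoercive and have a common zero, $w_i>0$ and $\sum w_i=1$, then $\sum w_iA_i$ is $\lambda$-cocoercive. Its zeros are the common zeros of the $A_i$.*

(iii) *$I-Q_C$ is $1$-cocoercive. If $A:X\to X$ is $\lambda$-cocoercive with nonempty zero set $K\subset C$, then $Q_C(I-t_\lambda A)$ is a strict pseudo-contraction of $C$ with fixed point set $K$.*

*Proof* Part (i) follows from (1.1), Hölder's inequality and Xu's inequality. In (ii), the series converges by (i), and (1.1) passes to the sum by convexity of $\|\cdot\|^q$. If $p$ is a common zero, then $\langle\sum w_iA_ix,j(x-p)\rangle\ge\lambda\sum w_i\|A_ix\|^q$, which identifies the zeros.

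For (iii), the functions $Q_Cx-Q_Cy$ and $(I-Q_C)x-(I-Q_C)y$ have the same sign at each point. This gives the first assertion. It also shows that the sum of the $q$th powers of their norms is at most $\|x-y\|^q$. Combining this with (2.1), we find that $R=Q_C(I-t_\lambda A)$ satisfies
$$\|Rx-Ry\|^q\le\|x-y\|^q-c\|(I-R)x-(I-R)y\|^q.$$
By convexity, the left side is at least $\|x-y\|^q-q\langle(I-R)x-(I-R)y,j(x-y)\rangle$. Hence $I-R$ is cocoercive. Clearly $R$ fixes $K$. If $Rx=x$, then (2.1) with $y\in K$ forces $Ax=0$. □

The next estimate is the source of the restrictions on $\mathfrak F$.

**Lemma 2.2** *Let $A:C\to X$ be $\lambda$-cocoercive. If $m+v$ and $m-v$ are zeros of $A$ and $m+h\in C$, then*
$$\lambda\|A(m+h)\|^{q-1}\le\big\||h|\max\{|h|,|v|\}^{q-2}\big\|_{q'},\tag{2.2}$$
*where the function on the right is $0$ wherever $h=0$.*

*Proof* Apply (1.1) with each of the two zeros and add:
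$$2\lambda\|A(m+h)\|^q\le\langle A(m+h),j(h+v)+j(h-v)\rangle.$$
For $0\le s\le1$ we have $(1+s)^{q-1}-(1-s)^{q-1}\le2s$. For $s\ge1$, concavity gives $(s+1)^{q-1}+(s-1)^{q-1}\le2s^{q-1}$. By homogeneity,
$$|j(h+v)+j(h-v)|\le2|h|\max\{|h|,|v|\}^{q-2}.$$
Now use Hölder's inequality. □

We write $\operatorname{med}$ for the pointwise median of three functions. The next lemma is auxiliary, and its first step rests on known ideas: the minimal points of [7], Bernau's exchange operation $|u|\operatorname{sgn}v$ [13], and the two-coordinate half-spaces of [8].

**Lemma 2.3** *Let $C$ be a box. Let $K\ne\emptyset$ be either the common zero set of cocoercive mappings on $C$, or the fixed point set of a nonexpansive self-mapping of $C$. Then $K$ is closed, convex and closed under medians.*

*Proof* Closedness follows from continuity. The *mean* of $k_1,\dots,k_r$ with weights $w_i>0$ is the pointwise solution $z$ of $\sum w_ij(z-k_i)=0$. It lies between $\min k_i$ and $\max k_i$, and it is the unique minimizer of $\sum w_i\|z-k_i\|^q$. Call a closed set *stable* if it contains all means of its elements. Means of two points fill the open segment between them, so stable sets are convex.

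The set $K$ is stable. In the first case, sum (1.1) over the pairs $(z,k_i)$ with weights $w_i$. In the second case, the image of $z$ is another minimizer and so equals $z$.

Step 1. We show that a stable set $L\subset\mathbb R^n$ is closed under medians.

Means are continuous and commute with translations and scalar multiplication. Therefore every tangent cone $D=\overline{\bigcup_{s>0}s(L-p)}$, $p\in L$, is stable. Let $\pm u,v\in D$, and let $z_\varepsilon$ be the mean of $u,-u,v$ with weights $1,1,\varepsilon$. Then
$$j(z_\varepsilon-u)+j(z_\varepsilon+u)=\varepsilon j(v-z_\varepsilon),\qquad\text{so}\qquad \frac{z_\varepsilon}\varepsilon\to\frac{|u|^{2-q}j(v)}{2(q-1)}.$$
In coordinates where $u=0$, this uses $z_\varepsilon=O(\varepsilon^{1/(q-1)})=o(\varepsilon)$. Iterating $v\mapsto|u|^{2-q}j(v)$ and passing to the limit, we get $|u|\operatorname{sgn}v\in D$.

In a stable subspace, two applications of this operation show that $v1_{\operatorname{supp}u}$ belongs to the subspace whenever $u$ and $v$ do. If $u\neq0$ has minimal support, this vector is a multiple of $u$. By induction, every stable subspace has a basis of disjointly supported vectors.

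This applies to the direction space $Y$ of $L$, which is the tangent cone at a relative interior point. If a tangent cone $D$ is a half-space of $Y$, it also applies to the hyperplane $D\cap(-D)$. Comparing the two disjoint bases shows that the equation of this hyperplane involves at most two basis coefficients of $Y$. Hence $D=Y\cap\{\xi x_s+\eta x_t\le0\}$ for some coordinates $s,t$ and scalars $\xi,\eta$.

Medians commute with affine maps of $\mathbb R$, so translates of $Y$ are closed under medians. So are two-coordinate half-spaces: among three pairs $(\xi_i,\eta_i)$, one satisfies both $\xi_i\ge\operatorname{med}(\xi_1,\xi_2,\xi_3)$ and $\eta_i\ge\operatorname{med}(\eta_1,\eta_2,\eta_3)$. Within its affine hull, $L$ is the intersection of its tangent half-spaces [14, Theorem 18.8]. This proves Step 1.

Step 2. We pass to $K$.

Let $\mathcal K$ consist of the functions $f:\mathbb R^3\to\mathbb R$ that vanish at $0$, are $1$-Lipschitzian for the maximum norm, and satisfy $f(k_1,k_2,k_3)\in K$ for all $k_i\in K$. It contains the coordinate functions. It is closed under means, because scalar means are monotone and commute with translations. By the Arzelà-Ascoli and dominated convergence theorems, it is compact for locally uniform convergence.

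The restrictions of its members to a finite subset of $\mathbb R^3$ thus form a stable set. By Step 1, this set contains the restriction of $\operatorname{med}$. Compactness gives $\operatorname{med}\in\mathcal K$. □

**Lemma 2.4** *Let $K\subset X$ be nonempty, closed and convex, but not a box, and let $0<\delta<1$. There are $m,u\in X$ and a measurable $\chi$ with $|\chi|\le\delta$ such that $m\pm u\in K$ and $m+\chi u\notin K$.*

*Proof* Suppose otherwise. Fix $k,k'\in K$ and a measurable set $E$. For $0\le s\le1$, put
$$f(s)=\max\{t\in[0,1]:k+(s1_E+t1_{E^c})(k'-k)\in K\}.$$
Then $f$ is concave and $f(1)=1$. Unless $f=1$ on $(0,1)$, there is $s\in(0,1)$ at which $f'(s)$ exists and is positive. Apply our assumption to the chord corresponding to $(s\pm\varepsilon,f(s\pm\varepsilon))$, with $\chi=\delta1_{E^c}$. It gives $f(s)\ge f(s)+\delta\varepsilon f'(s)+o(\varepsilon)$, which is impossible. So $f=1$ on $(0,1)$, and $k1_E+k'1_{E^c}\in K$.

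In particular, $K$ is a sublattice. For measurable $0\le\xi\le1$, the function $k+\xi(k'-k)$ lies in $K$, being the limit of
$$\frac1N\sum_{i=1}^N\big(k+1_{\{\xi\ge i/N\}}(k'-k)\big).$$
Choose $a_n\downarrow a=\operatorname{ess\,inf}K$ and $b_n\uparrow b=\operatorname{ess\,sup}K$, with $a_n,b_n\in K$ and $a_1=b_1$. If $x\in X$ and $a\le x\le b$, then $(x\vee a_n)\wedge b_n$ belongs to $K$ and tends to $x$ in norm. Hence $K$ is a box, a contradiction. □

A *wedge* is a set $\{x\in\mathbb R^2:\ell_0\cdot x\le c_0,\ \ell_1\cdot x\le c_1\}$ with $\ell_0,\ell_1$ linearly independent. A *coordinate half-plane* is a set $\{\pm x_i\le c_0\}$. Let $\Delta$ be the closed Euclidean unit disc.

**Lemma 2.5** *Let $W$ be a coordinate half-plane, a wedge, or $\Delta$. Then $W$ is the zero set of a cocoercive mapping $A_W:\ell_2^q\to\ell_2^q$. Moreover, $A_\Delta$ can be chosen so that*
$$\langle A_\Delta x,j(x-k)\rangle\ge c\|x-k\|^q\min\{1,\|x-k\|\}^{1/\kappa}\tag{2.3}$$
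*whenever $k$ is the point of $\Delta$ nearest to $x$ in $\ell^q_2$.*

*Proof* For a coordinate half-plane, take $I-Q_W$. The other cases take three steps.

Step 1. We give a criterion for cocoercivity.

Let $\ell\in[-1,1]^2$ and $v\ne0$. We have $j(\ell)\cdot j(v)=j(\ell_1v_1)-j(-\ell_2v_2)$, and $j'(t)\ge(q-1)\|v\|^{q-2}$ for $0<|t|\le\|v\|$. Hence
$$(\ell\cdot v)\,\big(j(\ell)\cdot j(v)\big)\ge(q-1)(\ell\cdot v)^2\|v\|^{q-2}.\tag{2.4}$$
Let $\sigma$ be a finite positive measure on $[-1,1]^2$, of mass $|\sigma|$, such that
$$V(v):=\int(\ell\cdot v)^2\,d\sigma(\ell)\ge c|\sigma|^{1+\kappa}\qquad\text{for }\|v\|=1.\tag{2.5}$$
Put $D_\sigma v=\int(\ell\cdot v)j(\ell)\,d\sigma(\ell)$. For unit vectors $v$, (2.4) and the Cauchy-Schwarz inequality give
$$\langle D_\sigma v,j(v)\rangle\ge(q-1)V(v),\qquad\|D_\sigma v\|^q\le2^q(|\sigma|V(v))^{q/2}\le MV(v).$$
The last inequality uses (2.5) and $1+\kappa=q/(2-q)$. So $D_\sigma$ is cocoercive, with a constant depending only on $c$ and $q$.

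By Fubini's theorem, each mapping below satisfies
$$A(x+v)-Ax=\int_0^1D_{\sigma_{x+\tau v}}v\,d\tau$$
for the indicated measures $\sigma_x$, whose masses are bounded. By Jensen's inequality, it is enough to check (2.5) uniformly in $x$.

Step 2. We treat a wedge.

After translating $W$ and rescaling its inequalities, assume $c_0=c_1=0$ and $\ell_0,\ell_1\in[-1,1]^2$. Put $\ell_s=(1-s)\ell_0+s\ell_1$, $N=2/\kappa$, and
$$A_Wx=\int_0^1(\ell_s\cdot x)_+\,j(\ell_s)\,(s(1-s))^N\,ds.$$
This vanishes on $W$. Outside $W$, (2.4) gives $\langle A_Wx,j(x)\rangle>0$.

Here $\sigma_x$ is the image of $(s(1-s))^Nds$ restricted to $J=\{s\in[0,1]:\ell_s\cdot x>0\}$. If $J$ is nonempty, it is an interval containing $0$ or $1$, say of length $L$. So $|\sigma_x|\le L^{N+1}$.

On the middle half of $J$, the weight is at least $(L/16)^N$. For $\|v\|=1$, the affine function $s\mapsto\ell_s\cdot v$ has modulus at least $c$ at $0$ or at $1$. The integral of its square over that middle half is therefore at least $cL^3$. Thus $V(v)\ge cL^{N+3}$. Since $N+3\le(N+1)(1+\kappa)$, (2.5) holds.

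Step 3. We treat the disc.

Put $\beta=1/\kappa-1/2>-1/2$. Let $\psi$ be the locally absolutely continuous function with $\psi=\psi'=0$ on $(-\infty,0]$ and $\psi'(t)=\min\{t,1\}^\beta$ for $t>0$. With $\ell_\omega=(\cos\omega,\sin\omega)$, put
$$A_\Delta x=\int_{-\pi}^{\pi}\psi(\ell_\omega\cdot x-1)\,j(\ell_\omega)\,d\omega.$$
Now $\sigma_x$ is the image of $\psi'(\ell_\omega\cdot x-1)\,d\omega$. Both $A_\Delta x$ and $\sigma_x$ vanish for $x\in\Delta$.

Let $x$ have Euclidean norm $1+d$ with $d>0$, put $d_1=\min\{d,1\}$, and measure $\omega$ from the direction of $x$. Then $\ell_\omega\cdot x>1$ exactly for $|\omega|<\omega_0$, where $\cos\omega_0=1/(1+d)$. On this arc,
$$\omega_0\asymp d_1^{1/2},\qquad\ell_\omega\cdot x-1\asymp d\,(1-\omega^2/\omega_0^2).$$
Since $\beta>-1$, it follows that $|\sigma_x|\le Md_1^\beta\omega_0\le Md_1^{1/\kappa}$.

On $|\omega|\le\omega_0/2$, the density is comparable to $d_1^\beta$, and the integral of $(\ell_\omega\cdot v)^2$ is at least $c\omega_0^3$ for $\|v\|=1$. Hence $V(v)\ge cd_1^{1+1/\kappa}$, which gives (2.5).

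Finally, $\|x-k\|\asymp d$ and $\ell_\omega\cdot(x-k)\ge\ell_\omega\cdot x-1$. By (2.4), the integrand in $\langle A_\Delta x,j(x-k)\rangle$ is nonnegative. On $|\omega|\le\omega_0/2$ it is at least $c\,(d\,d_1^\beta)\,d^{q-1}$. Integration gives (2.3), which also shows that there are no zeros outside $\Delta$. □

**Lemma 2.6** (Kellerer [15]; see also [16]) *Let $\nu$ be a Borel probability measure on a Polish space $\Omega$, and let $V\subset\Omega^2$ be Borel. Suppose that $\pi(V)=0$ for every probability measure $\pi$ with both marginals equal to $\nu$. Then $V\subset(N\times\Omega)\cup(\Omega\times N)$ for some $\nu$-null set $N$.*

## 3 Main results

**Lemma 3.1** *Let $C$ be a box, and let $T_i:C\to C$ be $\lambda$-strict pseudo-contractions such that $\mathfrak F$ is nonempty and is not a box. For all small $\varepsilon>0$ there are points $z_\varepsilon\in C$, converging to a point of $\mathfrak F$ as $\varepsilon\to0$, such that*
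$$d(z_\varepsilon,\mathfrak F)\ge c\varepsilon^2,\qquad\rho(z_\varepsilon)\le M\varepsilon^{q'}.\tag{3.1}$$
*The constants $c,M>0$ do not depend on $\varepsilon$.*

*Proof* Step 1. We transfer the problem to a Hilbert space.

Take $m,u,\chi$ from Lemma 2.4, with $K=\mathfrak F$ and $\delta=1/128$. The measure $d\nu=|u|^qd\mu$ is finite, and $\Phi(\xi)=m+\xi u$ is an isometry of $L^q(\nu)$ into $X$. It maps $B=\{\xi:|\xi|\le1\}$ into $C$. Put
$$K_0=\{\xi\in B:\Phi(\xi)\in\mathfrak F\}.$$
If $k\in\mathfrak F$, then $\operatorname{med}(m-u,k,m+u)\in\Phi(K_0)$ by Lemma 2.3. This median is at least as close as $k$ to every element of $\Phi(B)$. Hence
$$d(\Phi(\xi),\mathfrak F)=d_{L^q(\nu)}(\xi,K_0),\qquad\xi\in B.\tag{3.2}$$
The set $K_0$ is closed and convex in $H=L^2(\nu)$. It contains the constants $\pm1$, but not $\chi$. Let $P$ be the metric projection of $H$ onto $K_0$, and let $(\cdot,\cdot)$ be the inner product of $H$.

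Step 2. We choose a short chord of $K_0$.

For $-1\le s\le1$, put
$$g(s)=s+(1-s^2)\chi.$$
Since $g'(s)\ge1/2$ pointwise and $g(\pm1)=\pm1$, the curve lies in $B$. The norm $\|g(s)-Pg(s)\|_H$ vanishes at $\pm1$ and is positive at $0$. It therefore attains its maximum at some $s_0\in(-1,1)$. Put $p_0=Pg(s_0)$ and $r=g(s_0)-p_0$. Then $r\ne0$ and $|r|\le2$.

For $0<\varepsilon<1-|s_0|$, define $\bar p,v,\bar r,e$ by
$$Pg(s_0\pm\varepsilon)=\bar p\pm v,\qquad(I-P)g(s_0\pm\varepsilon)=\bar r\pm e.$$
Because $g$ is quadratic,
$$\bar p+\bar r=p_0+r-\varepsilon^2\chi,\qquad v+e=\varepsilon g'(s_0)\ge\varepsilon/2.\tag{3.3}$$
Maximality and the parallelogram law give $\|\bar r\|_H^2+\|e\|_H^2\le\|r\|_H^2$. Consequently,
$$(r,r-\bar r)\ge\tfrac12\big(\|r\|_H^2-\|\bar r\|_H^2\big)\ge\tfrac12\|e\|_H^2.$$
By (3.3),
$$(r,\bar p-p_0)\ge\tfrac12\|e\|_H^2-\delta\varepsilon^2\int|r|\,d\nu.\tag{3.4}$$

Step 3. We move the midpoint out of $K_0$, changing it only where the chord is wide.

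Put
$$G=\{v\ge\varepsilon/4\},\qquad h=2\delta\varepsilon^2\,1_G\operatorname{sgn}r.$$
Outside $G$ we have $e>\varepsilon/4$ by (3.3). Hence $\varepsilon^2\nu(G^c)\le16\|e\|_H^2$. Using $|r|\le2$ and $64\delta=1/2$, we get
$$(r,h)\ge2\delta\varepsilon^2\int|r|\,d\nu-\tfrac12\|e\|_H^2.\tag{3.5}$$
For $\xi\in K_0$ we have $(r,p_0-\xi)\ge0$. Adding this to (3.4) and (3.5) gives
$$(r,\bar p+h-\xi)\ge\delta\varepsilon^2\int|r|\,d\nu,\qquad\xi\in K_0.$$
Since $|h|\le|v|$ and $\bar p\pm v\in B$, we have $\bar p+h\in B$. Set $z_\varepsilon=\Phi(\bar p+h)\in C$. Then $z_\varepsilon\to\Phi(p_0)\in\mathfrak F$. By Hölder's inequality and (3.2),
$$d(z_\varepsilon,\mathfrak F)\ge\delta\varepsilon^2\,\frac{\|r\|_{L^1(\nu)}}{\|r\|_{L^{q'}(\nu)}}.$$

Step 4. We estimate the residual.

The points $\Phi(\bar p)\pm vu$ lie in $\mathfrak F$. Wherever $hu\ne0$,
$$|hu|\,|vu|^{q-2}\le2\delta\varepsilon^2(\varepsilon/4)^{q-2}|u|^{q-1}\le\varepsilon^q|u|^{q-1}.$$
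Lemma 2.2, applied to each $I-T_i$, gives $\rho(z_\varepsilon)\le\lambda^{-1/(q-1)}\|u\|\,\varepsilon^{q'}$. □

**Lemma 3.2** *Let $X$ be $\ell^q$, $L^q[0,1]$, or $\ell^q_N$ with $N\ge2$. There is a $\lambda$-strict pseudo-contraction $T:X\to X$, for some $\lambda>0$, with the following properties.*

(i) *$F(T)$ is nonempty and is not a box.*

(ii) *$T$ has a local error bound with exponent $\theta_q$.*

(iii) *For fixed $0<t\le t_\lambda$, the iterates $x_{n+1}=(1-t)x_n+tTx_n$ satisfy $d(x_{n+1},F(T))=O(n^{-\kappa})$, uniformly for $x_1$ in bounded sets.*

*Proof* Write $X=L^q(\nu;\ell_2^q)\oplus_qY$ with $\nu$ finite and nonzero. For the sequence spaces, use the first two coordinates and a point mass. For $L^q[0,1]$, pair $s$ with $s+1/2$ and take $Y=\{0\}$.

Define $A(f,y)=(A_\Delta\circ f,0)$ and $T=I-A$. Integrating (1.1) shows that $A$ is cocoercive. Its zero set is $K=\{(f,y):f\in\Delta\text{ a.e.}\}$. This is not a box, since $(1,0),(0,1)\in\Delta$ but $(1,1)\notin\Delta$.

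Let $x=(f,y)$, let $\zeta$ be the pointwise distance from $f$ to $\Delta$, and let $k\in K$ be obtained by taking nearest points pointwise. Then $D:=d(x,K)=\|x-k\|=\|\zeta\|_{L^q(\nu)}$. The set where $\zeta^q\le D^q/(2|\nu|)$ carries at most half of $\int\zeta^qd\nu$. So (2.3) gives
$$\langle Ax,j(x-k)\rangle\ge c\int\zeta^q\min\{1,\zeta\}^{1/\kappa}d\nu\ge cD^q\min\{1,D\}^{1/\kappa}.\tag{3.6}$$
For $D\le1$, this implies $\|Ax\|\ge cD^{1+1/\kappa}=cD^{1/\theta_q}$, which is (ii).

Put $D_n=d(x_n,K)$, with $x_1$ in a fixed bounded set. By (2.1) and (3.6), the sequence $D_n$ is nonincreasing and
$$D_{n+1}^q\le D_n^q\big(1-cD_n^{1/\kappa}\big).$$
As long as $D_{n+1}>0$, Bernoulli's inequality gives $D_{n+1}^{-1/\kappa}\ge D_n^{-1/\kappa}+c/(q\kappa)$. Summing proves (iii). □

Let $\mathcal S$ consist of those mappings $(1-t)I+t\sum w_iT_i$, with $0\le t\le1$, $w_i\ge0$ and $\sum w_i=1$, that are nonexpansive. By Lemma 2.1, this is automatic for $t\le t_\lambda$. An *averaging sequence* is a sequence in $C$ in which each $x_{n+1}$ is a convex combination of points $Sx_k$ with $S\in\mathcal S$ and $k\le n$.

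This covers Mann iteration, cyclic iteration, and Halpern iteration anchored at $x_1$, even with adaptively chosen parameters. It also covers (1.2) for the data $\phi\equiv x_1$ and $Fx=x-(1-\gamma)x_1$, provided $\alpha_n+\gamma_n\le1$ and $1-\alpha,\,1-\beta_n\le t_\lambda$.

**Theorem 3.1** *Let $1<q<2$, let $C\subset L^q(\mu)$ be a box, and let $T_i:C\to C$ be $\lambda$-strict pseudo-contractions with $\mathfrak F\ne\emptyset$.*

(i) *If the family has a local error bound with exponent $\theta>2(q-1)/q$, then $\mathfrak F$ is a box.*

(ii) *If $\mathfrak F$ is not a box, there are $c>0$ and a bounded sequence $(z^{(n)})$ in $C$ such that, for all large $n$, every averaging sequence with $x_1=z^{(n)}$ satisfies*
$$d(x_{n+1},\mathfrak F)\ge c\,n^{-2(q-1)/(2-q)}.$$

(iii) *Neither exponent can be improved when $C=X$ is $\ell^q$, $L^q[0,1]$, or $\ell^q_N$ with $N\ge2$.*

*Proof* If $\mathfrak F$ is not a box, then (3.1) and an error bound with exponent $\theta$ give $\varepsilon^2\le M\varepsilon^{q'\theta}$ for small $\varepsilon$. Hence $\theta\le2/q'$, which proves (i).

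For $S\in\mathcal S$ and $x,z\in C$, we have $\|Sx-z\|\le\|x-z\|+\rho(z)$. By induction, an averaging sequence starting at $z$ satisfies $\|x_{n+1}-z\|\le n\rho(z)$. With $z=z_\varepsilon$, (3.1) gives
$$d(x_{n+1},\mathfrak F)\ge c\varepsilon^2-nM\varepsilon^{q'}.$$
Choose $\varepsilon^{q'-2}=c/(2Mn)$. Since $2/(q'-2)=\kappa$, this proves (ii). Part (iii) is Lemma 3.2. □

**Corollary 3.1** *A nonempty subset $K$ of a box $C$ is the range of a strictly pseudo-contractive retraction of $C$ if and only if $K$ is a box.*

*Proof* A retraction $R$ onto $K$ satisfies $d(x,K)\le\|x-Rx\|$, so Theorem 3.1(i) applies with $\theta=1$. For the converse, use $Q_K$ and Lemma 2.1(iii). □

We now ask which sets occur when no error bound is required.

**Theorem 3.2** *Let $1<q<2$, and let $C\subset L^q(\mu)$ be a box.*

(i) *If the common fixed point set $\mathfrak F$ of strict pseudo-contractions of $C$ contains a line with direction $u$, then $\mathfrak F+L^q(\{u\ne0\})\subset\mathfrak F$. In particular, if $\mathfrak F$ is a nonempty affine subspace, it is a translate of $L^q(E)$ for some measurable $E$.*

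(ii) *Suppose that $\mu$ is a $\sigma$-finite Borel measure on a Polish space. Strict pseudo-contractions of $C$ and nonexpansive self-mappings of $C$ have the same nonempty fixed point sets if and only if $C$ contains no two-dimensional affine subspace.*

*Proof* (i) Since $\mathfrak F$ is closed and convex, $k+\mathbb Ru\subset\mathfrak F$ for every $k\in\mathfrak F$. Both endpoints of $C$ are infinite on $\{u\ne0\}$, so $k+h\in C$ for every $h\in X$ supported there. Apply (2.2) with $m=k$ and $v=su$, and let $s\to\infty$. The function on the right tends to $0$ and is dominated by $|h|^{q-1}$. Hence $k+h\in\mathfrak F$. If $\mathfrak F$ is affine, its direction space is therefore a closed ideal of $L^q$, and such an ideal has the form $L^q(E)$.

(ii) Let $Z=\{a=-\infty,\ b=\infty\}$. The box contains a plane exactly when $\dim L^q(Z)\ge2$. In that case choose $E\subset Z$ of finite measure with $\dim L^q(E)\ge2$, and choose $p\in C$. The mapping
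$$x\mapsto p+\Big(\frac1{\mu(E)}\int_E(x-p)\,d\mu\Big)1_E$$
is a nonexpansive self-mapping of $C$ with fixed point set $p+\mathbb R1_E$. By (i), no strict pseudo-contraction has this fixed point set.

Now suppose that $\dim L^q(Z)\le1$. After a change on a null set, $Z$ has at most one point. By (2.1), every strict pseudo-contraction has the same fixed points as a nonexpansive self-mapping. Conversely, let $K\ne\emptyset$ be the fixed point set of a nonexpansive self-mapping of $C$. We may assume $K\ne X$.

By Lemma 2.3, $K$ has a countable dense subset $D$ closed under pointwise midpoints and medians. We choose finite Borel representatives lying between $a$ and $b$ everywhere. Put
$$K_{st}=\overline{\{(k(s),k(t)):k\in D\}},$$
a closed convex subset of $\mathbb R^2$. Fix a Borel representative of some $x\in X\setminus K$, and consider the Borel set
$$V=\{(s,t):(x(s),x(t))\notin K_{st}\}.$$
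Let $\nu$ be a probability measure equivalent to $\mu$, with $\nu\le M_0\mu$.

Step 1. We show that $\pi(V)>0$ for some $\pi$ with both marginals $\nu$.

Otherwise, take $N$ from Lemma 2.6, and let $\eta>0$. By Lusin's theorem, there is a compact $\Omega_0\subset\Omega\setminus N$ with $\nu(\Omega_0)>1-\eta$ on which $x$ and all members of $D$ are continuous. Call $E\subset\Omega_0$ *good* if $|k-x|<\eta$ on $E$ for some $k\in D$. The sets $U\times U$, with $U$ good and relatively open, cover $\Omega_0^2$. A Lebesgue number of this cover yields a finite partition of $\Omega_0$ in which the union of any two pieces is good.

We use the majority argument of Baker and Pixley [17]. Suppose that all unions of $r\ge2$ pieces are good. Given $r+1$ pieces, omit three different ones in turn, and take the median of the three resulting members of $D$. At each point of the union, at least two of these functions are within $\eta$ of $x$, and hence so is their median. By induction, $\Omega_0$ is good.

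It follows that some sequence $k_n\in K$ tends to $x$ almost everywhere. By dominated convergence,
$$x=\lim_m\lim_n\operatorname{med}(k_1,k_m,k_n)$$
in norm. Thus $x\in K$, a contradiction.

Step 2. We construct a cocoercive mapping that vanishes on $K$ but not at $x$.

Call a line in $\mathbb R^2$ *slanted* if it is parallel to neither axis. For $(s,t)\in V$, the set $K_{st}$ contains no slanted line. Indeed, if $s\ne t$, one of its coordinates is bounded on one side. If $s=t$, it is a proper subset of the diagonal.

We claim that some wedge or coordinate half-plane $W$ with rational data contains $K_{st}$ and omits $y=(x(s),x(t))$. If $K_{st}$ contains a line, it is a product of intervals, and a coordinate half-plane works. Otherwise, the domain of its support function $\varsigma$ has nonempty interior [14, Section 13]. The convex function $\ell\mapsto\varsigma(\ell)-\ell\cdot y$ is negative somewhere, and hence on a nonempty open set. Two independent rational vectors in that set give a wedge.

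There are only countably many such $W$. For one of them, the Borel set
$$V_W=\{(s,t):K_{st}\subset W,\ (x(s),x(t))\notin W\}$$
has positive $\pi$-measure. Put $\pi'=\pi|_{V_W}/(2M_0)$. Its two marginals have sum at most $\mu$. Therefore $Uf(s,t)=(f(s),f(t))$ defines operators $L^r(\mu)\to L^r(\pi';\ell_2^r)$ of norm at most $1$, for $r=q$ and $r=q'$.

Define $A^x:X\to X$ by
$$\langle A^xf,g\rangle=\int A_W(Uf)\cdot Ug\,d\pi',\qquad g\in L^{q'}(\mu).$$
Since $U$ commutes with $j$, Lemma 2.5 gives
$$\langle A^xf-A^xf',j(f-f')\rangle\ge c\int\|A_W(Uf)-A_W(Uf')\|^q\,d\pi'\ge c\|A^xf-A^xf'\|^q.$$
The mapping $A^x$ vanishes on $D$, and hence on $K$. Taking $f=x$ and $f'\in D$ in the first inequality shows that $A^xx\ne0$.

Step 3. We combine these mappings.

After multiplication by small constants, all the $A^x$ are $1$-cocoercive. The open sets $\{A^x\ne0\}$ cover $X\setminus K$. Since $X$ is separable, countably many of them do so. Lemma 2.1(ii) gives a cocoercive mapping on $X$ with zero set $K$. Lemma 2.1(iii) then gives the required strict pseudo-contraction of $C$. □

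On the whole space, lines in the fixed point set are not the only obstruction. Lines in its two-dimensional projections can matter too.

**Theorem 3.3** *Let $1<q<2$ and $n\ge2$. A nonempty convex polyhedron $K$ is the fixed point set of a strict pseudo-contraction $\ell_n^q\to\ell_n^q$ if and only if it is a finite intersection of sets*
$$\{x:(x_s,x_t)\in W\},\qquad s\ne t,$$
*where each $W$ is a wedge or a coordinate half-plane. The empty intersection is $\mathbb R^n$.*

*Proof* For sufficiency, let each $A_W$ act on its two coordinates, extend it by zero, and average.

Conversely, let $K$ be the zero set of a cocoercive $A$, and let $K_{st}$ be its projection onto the coordinates $s\ne t$. Lemma 2.3 and the majority argument above give
$$K=\bigcap_{s\ne t}\{x:(x_s,x_t)\in K_{st}\}.$$
A planar polyhedron with no slanted line is a finite intersection of wedges and coordinate half-planes. It remains to exclude the case that, say, $K_{12}\ne\mathbb R^2$ contains a slanted line with direction $u$.

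Translate so that $0\in K$. Some multiple $h$ of the first unit vector projects outside $K_{12}$. By convexity, so does $\tau h$ for every $\tau\ge1$. Since $K$ is a polyhedron, its recession cone projects onto that of $K_{12}$. Thus $K$ has recession vectors $e+w$ and $e-w$ with $(e_1,e_2)=0$ and $(w_1,w_2)=u$. Put
$$\tau_m=\sum_{i=1}^mi^{-2},\qquad x^m=2^me+\tau_mh,\qquad a^m=Ax^m,\qquad g_m=\langle a^m,j(h)\rangle.$$
Then $x^m\notin K$. Applying (1.1) with the zero $2^me$ shows that $g_m>0$. In particular, $g_m=|a^m_1||h_1|^{q-1}$.

Step 1. We show that $g_m\to0$.

Fix $0<\beta\le1$ and put $y_\beta=(e+\beta w)/2$. Both points $2^m(e\pm y_\beta)$ lie in $K$. The first coordinate of $y_\beta$ is nonzero. Hence $j(\tau_mh\mp2^my_\beta)$ differs from $\mp2^{m(q-1)}j(y_\beta)$ only in the first coordinate, and there by $O(2^{m(q-2)})$. Applying (1.1) with both zeros gives
$$\lambda\|a^m\|^q+2^{m(q-1)}|\langle a^m,j(y_\beta)\rangle|\le M_\beta\,2^{m(q-2)}g_m.\tag{3.7}$$
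Since $g_m\le M\|a^m\|$ and $q<2$, we get $g_m\to0$.

Step 2. We show that $g_m$ stays away from $0$.

The linear span of the vectors $j(y_\beta)$, $0<\beta\le1$, is finite-dimensional and hence closed. It therefore contains $j(e)$. Using (3.7) for finitely many $\beta$, we get
$$|\langle a^m,j(e)\rangle|\le M2^{-m}g_m.$$
The vectors $e$ and $h$ have disjoint supports. Thus (1.1) for $x^{m+1}$ and $x^m$ yields
$$0\le2^{m(q-1)}\langle a^{m+1}-a^m,j(e)\rangle+(m+1)^{-2(q-1)}(g_{m+1}-g_m).$$
Consequently,
$$(1+\eta_m)g_{m+1}\ge(1-\eta_m)g_m,\qquad\eta_m=M(m+1)^{2(q-1)}2^{m(q-2)}.$$
Since $\sum\eta_m<\infty$ and every $g_m$ is positive, $\liminf g_m>0$. This contradicts Step 1. □

**Remark 3.1** These results relate to earlier work as follows.

(i) The results of [2, 4, 5] place $\mathfrak F$ among the nonexpansive retracts. For Borel measures on Polish spaces, Theorem 3.2 determines on which boxes the converse holds. It holds on the positive cone, and it fails on the whole space in every dimension at least two. For example, the constants in $L^q[0,1]$ cannot be the set $\mathfrak F$ in (1.2) when $C=X$.

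(ii) The cone $\{x_1\le x_2,\ |x_1|\le x_3\}\subset\ell_3^q$ contains no line. It is the fixed point set of a nonexpansive mapping, namely the average of the three mappings that sort $(x_1,x_2)$, $(x_1,x_3)$ and $(-x_1,x_3)$. Its projection $K_{12}$ is a slanted half-plane, so by the proof of Theorem 3.3 it is not the fixed point set of a strict pseudo-contraction of $\ell^q_3$.

(iii) In [9, 10], error bounds are hypotheses from which upper rates are derived. Theorem 3.1 bounds the possible exponents from the shape of $\mathfrak F$ alone. As $q\to2$, we have $\theta_q\to1$ and $\kappa\to\infty$, in agreement with the Hilbert case.

(iv) The lower bound in Theorem 3.1(ii) is a worst-case bound, since the starting point depends on $n$. We do not treat domains other than boxes, and we do not describe all non-polyhedral fixed point sets on boxes that contain a plane.
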